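# SHARP MODULI OF CONTINUITY FOR STATIONARY POINTS UNDER CONSTRAINT REGULARITY AND SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a finite-dimensional program with constraint $g(x,p)\in K$, at a stationary point where the constraints are regular and Robinson's second-order sufficient condition holds for every multiplier. Robinson proved that the nearby stationary points are upper Lipschitzian when $K$ is polyhedral. We determine what holds for an arbitrary closed convex $K$.

Let $K$ be the product of a polyhedron and a closed convex subset of $\mathbb R^\ell$, let the data be $C^2$ in $x$ and in $d$ parameters, and put $k=\min\{d,\max(\ell-2,0)\}$. Let $\Delta(t)$ be the largest displacement of a nearby stationary point under perturbations of size at most $t$. We prove that $\Delta(t)=O(t)$ if $k=0$, and that

$$\int_0\Big(\frac{\Delta(t)}{\sqrt t}\Big)^{k+1}\frac{dt}{t}<\infty$$

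if $k\ge1$. Conversely, for $k\ge 1$, every nonnegative nondecreasing function satisfying this integral condition is majorized near zero by the function $\Delta$ of a planar nearest-point problem with $k$ parameters and a cone $K\subset\mathbb R^{k+2}$. For merely Lipschitzian perturbations the estimate holds with $k=\max(\ell-2,0)$.

AMS Subject Classification: 90C31, 90C30, 52A27

Key Words: Nonlinear programming, Generalized equations, Modulus of continuity

## SIGNIFICANCE AND EXPLANATION

For optimization problems with finitely many equations and inequalities, two standard conditions ensure that a small error in the data causes at most a proportional error in a local solution. For constraints involving curved convex sets this is false, and the usual substitute is a bound by the square root of the data error. We show exactly how far that bound can be improved under the same two conditions. The answer depends on the number of parameters and on the dimension of the curved part of the constraint set.

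## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be open and convex, let $P$ be a topological space, and let $K\subset\mathbb R^m$ be closed and convex. Given $f:\Omega\times P\to\mathbb R$ and $g:\Omega\times P\to\mathbb R^m$, we study the problem

$$\text{minimize } f(x,p)\quad\text{subject to } g(x,p)\in K \tag{1.1}$$

for $p$ near a fixed $p_0$. Primes denote derivatives in $x$, and the argument $p_0$ is usually omitted. Write $\mathcal L(x,u,p):=f(x,p)+\langle u,g(x,p)\rangle$, and let $N_K$ and $T_K$ be the normal and tangent cones. A point $x$ is *stationary*, with *multiplier* $u$, if

$$\mathcal L'(x,u,p)=0,\qquad u\in N_K(g(x,p)). \tag{1.2}$$

We denote the set of stationary points by $SP(p)$, fix $x_0\in SP(p_0)$, and let $U_0$ be its set of multipliers.

Robinson [13] treated the constraints $g(x,p)\in Q^\circ$, $x\in C$, with $Q$ a closed convex cone and $C$ a closed convex set. These take the form (1.1) with constraint function $(g(x,p),x)$ and $K=Q^\circ\times C$. Conversely, a slack variable puts (1.1) into his form. Both passages preserve constraint regularity and the second-order sufficient condition. Assuming the first of these, and the second at every multiplier, he proved that the stationary points near $x_0$ persist and vary continuously at $p_0$ [13, Th. 3.3]. For polyhedral sets he obtained an upper Lipschitz estimate [13, Th. 4.2, Cor. 4.3].

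We keep his hypotheses, remove polyhedrality, and find the best possible estimate for $x-x_0$. After a permutation of coordinates, write

$$K=K_1\times K_2,\qquad K_1\subset\mathbb R^\ell\text{ closed and convex},\quad K_2\subset\mathbb R^{m-\ell}\text{ polyhedral}. \tag{1.3}$$

This is no restriction, since $\ell=m$ is allowed. The polyhedral case is $\ell=0$. For $k\ge1$, let $\mathcal M_k$ be the class of nondecreasing functions $\omega:\mathbb R_+\to\mathbb R_+$ with

$$\int_0^1\Big(\frac{\omega(t)}{\sqrt t}\Big)^{k+1}\frac{dt}{t}<\infty, \tag{1.4}$$

and let $\mathcal M_0$ be the class of nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ bounded on $[0,1]$ by a multiple of $t$.

In Section 4 we show that, under Robinson's hypotheses and for $C^2$ data with $d$ parameters, the stationary points near $x_0$ satisfy

$$\|x-x_0\|\le\omega(\|p-p_0\|)\quad\text{for some }\omega\in\mathcal M_k,\qquad k=\min\{d,\max(\ell-2,0)\}.$$

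Thus the Lipschitz estimate for $x$ survives when $\ell\le2$. For larger $\ell$ it is replaced by (1.4), whose exponent does not depend on the number of variables or of polyhedral constraints. The function $\omega$ depends on the problem.

In Section 5 we show that every member of $\mathcal M_k$ is a lower bound for the displacement in some such problem. For example, when $k\ge1$, the displacement can exceed $\sqrt t\,(\log 1/t)^{-\gamma}$ at all small perturbation sizes $t$ if and only if $\gamma>1/(k+1)$.

Earlier work beyond [13] is mainly of two kinds. The first obtains Lipschitz estimates from additional structure. Hager and Gowda [8] gave error bounds for polyhedral constraints without constraint regularity. For $C^2$-cone reducible sets, Ding, Sun and Zhang [5] characterized robust isolated calmness of the primal-dual solution at a regular local minimizer. Their conditions are second-order sufficiency and the strict Robinson qualification, which forces the multiplier to be unique. Liu and Pan [10], Mordukhovich and Sarabi [12], and Mohammadi, Mordukhovich and Sarabi [11] use calmness properties of the multiplier mapping. Benko and Rockafellar [2] treat single-valued solutions under a stronger second-order condition. Some further assumption is unavoidable for a Lipschitz estimate: Bonnans and Shapiro [3, Ex. 4.54] give a problem with $\ell=3$ that satisfies Robinson's two conditions and has displacement of order $t^{2/3}$.

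Work of the second kind accepts an estimate of order $\sqrt t$; see Alt [1], Bonnans and Shapiro [3, Ch. 4], and Gfrerer and Klatte [7]. Under Robinson's hypotheses one can pass from $O(\sqrt t)$ to $o(\sqrt t)$ by comparing a perturbed multiplier with the nearest point of $U_0$, and we claim no novelty for that step. The integral condition, its exponent and its converse are, to our knowledge, new.

Our proof starts from the monotonicity argument of [13, Th. 2.3], but it compares perturbed stationary points with one another rather than with $x_0$. Each large displacement is then found to occupy a spherical cap in the space of multipliers, and these caps are disjoint. The idea of counting caps on an outer parallel body is borrowed from the work of Dudley [6] and of Bronshtein and Ivanov [4] on polyhedral approximation.

## 2. The second-order sufficient condition and a comparison inequality.

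As in [13], we assume throughout that $f,g,f',g'$ are continuous on $\Omega\times P$, and that $f(\cdot,p_0)$ and $g(\cdot,p_0)$ are twice Fréchet differentiable at $x_0$. Norms on finite-dimensional spaces are Euclidean. Put $y_0:=g(x_0)$ and $A:=g'(x_0)$. The constraints are *regular* at $x_0$ if

$$0\in\operatorname{int}\{y_0+A\mathbb R^n-K\}.$$

**DEFINITION 2.1** ([13, Def. 2.1]): A vector $h$ is *critical* if $Ah\in T_K(y_0)$ and $f'(x_0)h=0$. The *second-order sufficient condition* holds at $u_0\in U_0$, with modulus $\rho>0$, if $\langle h,\mathcal L''(x_0,u_0)h\rangle\ge\rho\|h\|^2$ for all critical $h$.

We shall use two facts from [13, §3].

- **(R1)** If the constraints are regular at $x_0$, then for $(x,p)$ in some neighborhood of $(x_0,p_0)$, each local minimizer $x$ of (1.1) is stationary, and all multipliers in (1.2) lie in one compact set.
- **(R2)** If in addition the second-order sufficient condition holds at some $u_0\in U_0$, then each neighborhood of $x_0$ contains a local minimizer of (1.1) for all $p$ close enough to $p_0$.

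It is convenient to regard a solution of (1.2) as a solution of the unperturbed generalized equation with residuals $a$ and $b$:

$$\mathcal L'(x,u)=a,\qquad u\in N_K(g(x)+b). \tag{2.1}$$

To allow for perturbations that move $b$ mainly in a few directions, we fix a subspace $Y\subset\mathbb R^m$. From here through Section 4,

$$k:=\min\{\dim Y,\ \max(\ell-2,0)\}. \tag{2.2}$$

The next definition describes the solutions that violate a Lipschitz estimate.

**DEFINITION 2.2:** An infinite sequence $(x_i,u_i,a_i,b_i)$, $i\ge1$, of solutions of (2.1) is *slow* if $u_i$ converges to some $u_0$, the numbers $r_i:=\|x_i-x_0\|$ are positive, and

$$r_{i+1}=o(r_i),\qquad \|a_i\|+\|b_i\|=o(r_i),\qquad \operatorname{dist}(b_i,Y)=o(r_i^2).$$

Since $N_K$ has closed graph, the limit $u_0$ belongs to $U_0$. Every subsequence of a slow sequence is slow. When working with such a sequence we take $x_0=0$ and write

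$$y_i:=g(x_i)+b_i,\qquad H:=\mathcal L''(0,u_0),\qquad r_{ij}:=\max\{r_i,r_j\}.$$

Order symbols involving two indices refer to $\min\{i,j\}\to\infty$.

**LEMMA 2.3:** *Suppose that the second-order sufficient condition holds with modulus $\rho$ at the limit $u_0$ of a slow sequence. Then*

$$f'(0)x_i=o(r_i),\qquad \langle x_i,Hx_i\rangle\ge\rho r_i^2+o(r_i^2), \tag{2.3}$$

$$A^*(u_i-u_0)=-Hx_i+o(r_i), \tag{2.4}$$

*and for $i\ne j$,*

$$f(x_i)-f(x_j)-\langle u_j,b_i-b_j\rangle\ \ge\ \tfrac12\rho\, r_{ij}^2+o(r_{ij}^2). \tag{2.5}$$

PROOF: Let $h$ be a cluster point of $x_i/r_i$. Along the corresponding subsequence $(y_i-y_0)/r_i\to Ah$, so $Ah\in T_K(y_0)$. The inequalities

$$\langle u_i,y_i-y_0\rangle\ge0\ge\langle u_0,y_i-y_0\rangle$$

give $\langle u_0,Ah\rangle=0$, and hence $f'(0)h=0$. Every cluster point is therefore critical, which proves (2.3).

Since $f'$ and $g'$ are differentiable at $0$ and $u_j\to u_0$, we have

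$$\mathcal L'(x,u_j)=A^*(u_j-u_0)+Hx+o(r_{ij})$$

uniformly for $\|x\|\le r_{ij}$. Taking $i=j$ and $x=x_j$ gives (2.4). It follows that $\mathcal L'(x,u_j)=H(x-x_j)+o(r_{ij})$ for $\|x\|\le r_{ij}$. By the mean-value theorem,

$$\mathcal L(x_i,u_j)-\mathcal L(x_j,u_j)=\tfrac12\langle x_i-x_j,H(x_i-x_j)\rangle+o(r_{ij}^2).$$

For $i\ne j$ the smaller of $r_i,r_j$ is $o(r_{ij})$, so by (2.3) the right side is at least $\frac12\rho r_{ij}^2+o(r_{ij}^2)$. The left side is at most the left side of (2.5), because $\langle u_j,y_i-y_j\rangle\le0$. ∎

The rapid decrease of $r_i$ is essential here. Definition 2.1 says nothing about a general difference of critical vectors, but $x_i-x_j$ is close in direction to a critical vector or to its negative.

## 3. A summability theorem for slow sequences.

Inequality (2.5) leads us to consider vectors $w_i,b_i\in\mathbb R^m$, real numbers $\phi_i$, and positive numbers $e_i$ such that

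$$\phi_i-\phi_j-\langle w_j,b_i-b_j\rangle\ge\max\{e_i,e_j\}\qquad(i\ne j). \tag{3.1}$$

Adding the inequalities for $(i,j)$ and $(j,i)$ gives

$$\langle w_i-w_j,b_i-b_j\rangle\ge2\max\{e_i,e_j\}\qquad(i\ne j). \tag{3.2}$$

**LEMMA 3.1:** *Let a finite or countable family satisfy (3.1), with all $w_i$ in a subspace $W$ of dimension $\nu\ge1$. If $\|w_i\|\le R$ and $e_i\le R\|b_i\|$ for all $i$, then*

$$\sum_i\big(e_i/\|b_i\|\big)^{(\nu+1)/2}\le C_\nu R^{(\nu+1)/2},$$

*where $C_\nu$ depends only on $\nu$.*

PROOF: Put $\delta_i:=e_i/\|b_i\|\le R$ and $s_i:=\langle w_i,b_i\rangle-\phi_i$. Rearranging (3.1) gives

$$\langle w_i-w_j,b_i\rangle\ge s_i-s_j+e_i\qquad(i\ne j). \tag{3.3}$$

Let $v_i$ be the unit vector along the projection of $b_i$ on $W$, or any unit vector of $W$ if that projection vanishes. Consider the caps

$$\Gamma_i:=\{z\in W\mid \|z-w_i\|\le R,\ \langle z-w_i,v_i\rangle>R-\delta_i\}.$$

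These are pairwise disjoint. Indeed, label two distinct indices so that $s_j\le s_i$. By (3.3), the projection of $b_i$ is nonzero and $\langle w_i-w_j,v_i\rangle\ge\delta_i$. For $z\in\Gamma_j$ we obtain

$$\langle z-w_i,v_i\rangle=\langle z-w_j,v_i\rangle-\langle w_i-w_j,v_i\rangle\le R-\delta_i,$$

so $z\notin\Gamma_i$.

Let $\beta_\nu$ be the volume of the unit ball of $\mathbb R^\nu$, with $\beta_0=1$. The closure of $\Gamma_i$ contains a circular cone of height $\delta_i$ and base radius $(2R\delta_i-\delta_i^2)^{1/2}\ge(R\delta_i)^{1/2}$. All the caps lie in the ball of radius $2R$ in $W$. Hence

$$\sum_i\nu^{-1}\beta_{\nu-1}(R\delta_i)^{(\nu-1)/2}\delta_i\le\beta_\nu(2R)^\nu,$$

which is the assertion. ∎

The second part of the next lemma saves one dimension when the $\phi_i$ are small.

**LEMMA 3.2:** *Let an infinite sequence satisfy (3.1), with $b_i\to0$ and with $w_i\to\bar w$ in a subspace $W$ of dimension $\nu$.*

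*(a) One has $\nu\ge1$, $b_i\ne0$ for all $i$, and $\sum_i(e_i/\|b_i\|)^{(\nu+1)/2}<\infty$.*

*(b) If $\nu\ge2$ and $|\phi_i|\le Le_i$ for some $L$ and all $i$, then $\sum_i(e_i/\|b_i\|)^{\nu/2}<\infty$.*

PROOF: Letting $j\to\infty$ in (3.2) yields

$$0<2e_i\le\|w_i-\bar w\|\,\|b_i\|. \tag{3.4}$$

Thus $\nu\ge1$ and $b_i\neq0$, and Lemma 3.1 with $R=\sup_i\|w_i\|$ proves (a).

For (b), put $\eta:=1/(4L+4)$. For $c\in W\setminus\{0\}$ define

$$I(c):=\{i\mid \|w_i-c\|\le\eta\|c\|,\ \ e_i\le\|c\|\,\|b_i\|\}.$$

If $i\in I(c)$, then $\lambda_i:=\langle w_i,c\rangle/\|c\|^2$ lies in $[1-\eta,1+\eta]$. The vector $\tilde w_i:=w_i/\lambda_i-c$ belongs to $W\cap c^\perp$ and has norm at most $\eta\|c\|/(1-\eta)\le\|c\|$. For distinct $i,j\in I(c)$, divide (3.1) by $\lambda_j$ and use $|\phi_i-\phi_j|\le2L\max\{e_i,e_j\}$ to obtain

$$\phi_i-\phi_j-\langle c+\tilde w_j,b_i-b_j\rangle\ge\frac{1-2L\eta}{\lambda_j}\max\{e_i,e_j\}\ge\tfrac14\max\{e_i,e_j\}.$$

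So the data $\tilde w_i$, $b_i$, $\phi_i-\langle c,b_i\rangle$ and $e_i/4$ satisfy (3.1), with the $\tilde w_i$ in a subspace of dimension $\nu-1$. By Lemma 3.1,

$$\sum_{i\in I(c)}(e_i/\|b_i\|)^{\nu/2}\le C_{\nu-1}(4\|c\|)^{\nu/2}. \tag{3.5}$$

If $\bar w\ne0$, then by (3.4) all large $i$ belong to $I(\bar w)$, and (b) follows.

If $\bar w=0$, cover the shell $\{w\in W\mid\frac12\le\|w\|\le1\}$ by finitely many balls $\{\|w-c\|\le\eta\|c\|\}$ with centers $c$ in the shell. By (3.4), $w_i\ne0$ and $e_i\le\frac12\|w_i\|\|b_i\|$. Every large $i$ therefore belongs to $I(2^{-j}c)$ for one of these centers and some $j\ge0$. Summing (3.5) over the centers and over $j$ gives a convergent geometric series. ∎

We now apply these lemmas to slow sequences. The main task is to show that only $\ell-2$ dimensions of the multiplier space matter.

**THEOREM 3.3:** *Suppose that there is a slow sequence at whose limit $u_0$ the second-order sufficient condition holds. Then $k\ge1$ and, after omission of finitely many terms, $b_i\ne0$ and*

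$$\sum_i\big(r_i^2/\|b_i\|\big)^{(k+1)/2}<\infty.$$

PROOF: Throughout, $e_i:=\frac14\rho r_i^2$, and finitely many terms are omitted whenever convenient.

Since $\operatorname{dist}(b_i,Y)=o(r_i^2)$, replacing $u_j$ in (2.5) by its projection on $Y$ changes the left side by $o(r_{ij}^2)$. Thus (3.1) holds for these projections, with $\phi_i=f(x_i)$. Lemma 3.2(a) shows that $\dim Y\ge1$, that $b_i\ne0$, and that the series converges with exponent $(\dim Y+1)/2$.

It remains to prove that $\ell\ge3$ and that the series converges with exponent $(\ell-1)/2$. For this we may split the sequence into finitely many subsequences and treat each infinite one separately.

*Step 1: removal of the polyhedral factor.* Let $X:=\mathbb R^\ell\times\{0\}$, and let $\pi$ be the orthogonal projection on $X$. Describe $K_2$ by finitely many linear inequalities. After splitting, the same inequalities are active at every $y_i$, and these are then active at $y_0$. Let $S\subset X^\perp$ be the span of their normals. We have

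$$u_i,\,u_0\in X+S,\qquad y_i-y_0\perp S. \tag{3.6}$$

In particular,

$$\langle v,b_i\rangle=-\langle v,g(x_i)-g(0)\rangle\qquad(v\in S). \tag{3.7}$$

Define the subspaces

$$Z:=(A^*S)^\perp,\quad E:=\pi AZ,\quad D:=(X+S)\cap\ker A^*,\quad D_0:=S\cap\ker A^*,\quad W:=D\cap D_0^\perp .$$

The kernel of $\pi$ on $D$ is $D_0$. A vector $v\in X$ lies in $\pi D$ exactly when $A^*v\in A^*S=Z^\perp$, that is, when $v\perp E$. Thus $\pi$ maps $W$ bijectively onto $X\cap E^\perp$, and

$$\dim W=\ell-\dim E,\qquad D\perp E. \tag{3.8}$$

Let $w_i$ and $v_i$ be the projections of $u_i-u_0$ on $W$ and $D_0$. Both tend to zero. As $A^*$ is injective on $(X+S)\cap D^\perp$, (2.4) gives

$$u_i-u_0=w_i+v_i+O(r_i). \tag{3.9}$$

By (3.7) and $A^*v_j=0$, we have $\langle v_j,b_i-b_j\rangle=O(\|v_j\|r_{ij}^2)=o(r_{ij}^2)$. The inner product of an $O(r_j)$ term with $b_i-b_j$ is also $o(r_{ij}^2)$. Substituting (3.9) into (2.5), we find that (3.1) holds for these $w_i$, with

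$$\phi_i:=f(x_i)-f(0)-\langle u_0,b_i\rangle .$$

Lemma 3.2(a) and (3.8) now give $\ell-\dim E\ge1$, and convergence with exponent $(\ell-\dim E+1)/2$. If $\dim E\ge2$, the theorem follows.

*Step 2: $E$ is not zero.* By (3.6), the projection of $Ax_i$ on $S$ is $o(r_i)$. Hence the projection $z_i$ of $x_i$ on $Z$ satisfies $z_i=x_i+o(r_i)$. Using (3.6), $Az_i\perp S$, (2.4) and (2.3), we obtain

$$\langle u_i-u_0,\pi Az_i\rangle=\langle u_i-u_0,Az_i\rangle\le-\tfrac12\rho r_i^2. \tag{3.10}$$

By (3.8) and (3.9), the projection of $u_i-u_0$ on $E$ is $O(r_i)$. It follows that $\|\pi Az_i\|\ge cr_i$ for some $c>0$, and so $E\ne\{0\}$.

*Step 3: the case $\dim E=1$.* By Step 1, $\ell\ge2$. After a further splitting, $\pi Az_i=\theta_i\hat e$, where $\hat e$ is a fixed unit vector spanning $E$ and $\theta_i\ge cr_i$. Now

$$\theta_i\langle u_0,\hat e\rangle=\langle u_0,Az_i\rangle=-f'(0)z_i=o(r_i),$$

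so $\langle u_0,\hat e\rangle=0$. By (3.10), $\langle u_i,\hat e\rangle<0$.

Suppose that $\ell=2$. Put $\eta_i:=\pi(y_i-y_0)$, so that $\eta_i/\theta_i\to\hat e$. Along a subsequence, $\pi u_i/\|\pi u_i\|$ converges to a unit vector $\hat n$ normal to $K_1$ at $\pi y_0$. The inequalities

$$\langle\pi u_i,\eta_i\rangle\ge0\ge\langle\hat n,\eta_i\rangle$$

give $\langle\hat n,\hat e\rangle=0$ in the limit. Thus $\hat e,\hat n$ is an orthonormal basis of $X$. For large $i$ in the subsequence, $\langle\hat e,\eta_i\rangle>0$ and $\langle u_i,\hat n\rangle>0$, so

$$\langle\pi u_i,\eta_i\rangle=\langle u_i,\hat e\rangle\langle\hat e,\eta_i\rangle+\langle u_i,\hat n\rangle\langle\hat n,\eta_i\rangle<0 .$$

This contradiction shows that $\ell\ge3$.

Finally, $\pi u_0\in X\cap E^\perp=\pi W$, so there is $\bar w\in W$ with $\tilde u:=u_0-\bar w\in S$. Inequality (3.1) is unchanged if $w_i$ and $\phi_i$ are replaced by $w_i+\bar w$ and $\phi_i+\langle\bar w,b_i\rangle$. By (3.7),

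$$\phi_i+\langle\bar w,b_i\rangle=\mathcal L(x_i,\tilde u)-\mathcal L(0,\tilde u)=O(r_i^2),$$

because $\mathcal L'(0,\tilde u)=\mathcal L'(0,u_0)-A^*\bar w=0$. Lemma 3.2(b) therefore applies with $\nu=\ell-1\ge2$, and gives convergence with exponent $(\ell-1)/2$. ∎

## 4. Continuity estimates without polyhedrality.

We first note some properties of the classes $\mathcal M_k$. If $\omega$ satisfies (1.4), integration over $[t,2t]$ shows that $\omega(t)=o(\sqrt t)$. Consequently $\mathcal M_0\subset\mathcal M_1\subset\mathcal M_2\subset\cdots$. Each class is closed under sums, positive multiples, and dilations of the argument.

The basic estimate concerns the generalized equation (2.1). It needs no constraint qualification.

**THEOREM 4.1:** *Let $V\subset\mathbb R^m$ be compact, and suppose that the second-order sufficient condition holds at each point of $U_0\cap V$. Let $k$ be given by (2.2). Then there are a neighborhood $M$ of $x_0$, a constant $\mu$ and a function $\omega\in\mathcal M_k$ such that every solution of (2.1) with $x\in M$ and $u\in V$ satisfies*

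$$\|x-x_0\|\le\mu\big(\|a\|+\operatorname{dist}(b,Y)^{1/2}\big)+\omega(\|b\|). \tag{4.1}$$

PROOF: Write $r:=\|x-x_0\|$. For each positive integer $N$, let $\mathcal E_N$ be the set of solutions of (2.1) with $u\in V$ and

$$N\big(\|a\|+\|b\|+\operatorname{dist}(b,Y)^{1/2}\big)<r\le1/N .$$

Suppose first that $k=0$. If every $\mathcal E_N$ were nonempty, we could choose one element from each and extract a slow subsequence with limit in $U_0\cap V$, contrary to Theorem 3.3. So some $\mathcal E_N$ is empty, and (4.1) holds for $r\le1/N$ with $\mu=N$ and $\omega(t)=Nt$.

Now let $k\ge1$, and put $q:=(k+1)/2$. Say that a solution has *level* $j$ if $2^{-j-1}<r\le2^{-j}$. For $j\ge0$, let $\tau_j^N$ be the infimum of $\|b\|+4^{-j}$ over the elements of $\mathcal E_N$ of level $j$, with $\tau_j^N=\infty$ if there are none. We claim that for some $N$,

$$\sum_j\big(4^{-j}/\tau_j^N\big)^q<\infty. \tag{4.2}$$

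Assume the contrary. For each $N$, choose at each occupied level an element of $\mathcal E_N$ with $\|b\|+4^{-j}\le2\tau_j^N$, and give it the weight $(r^2/(\|b\|+r^2))^q$. This weight lies between $8^{-q}(4^{-j}/\tau_j^N)^q$ and $1$, so the total weight is infinite.

Partition $V$ into finitely many sets of diameter at most $1/N$. Classify the chosen elements by the set containing $u$ and by the residue of the level modulo $N+1$. Some class has infinite weight, and so does each of its tails. We can therefore select successively finite lists $\mathcal B_N\subset\mathcal E_N$, ordered by decreasing $r$, such that:

- $\mathcal B_N$ has total weight at least $1$;
- its multipliers lie within $1/N$ of one another;
- each of its values of $r$ is at most $2^{-N}$ times the preceding one, the first being compared with the last value in $\mathcal B_{N-1}$ when $N>1$.

By compactness of $V$, we can retain infinitely many lists along which the multipliers converge. Their concatenation is a slow sequence of infinite weight, with limit in $U_0\cap V$. This contradicts Theorem 3.3 and proves (4.2).

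Fix such an $N$ and write $\tau_j:=\tau_j^N$. Choose $j_0$ so that $2^{-j_0}\le1/N$ and $4^{-j}\le\tau_j/2$ for all $j\ge j_0$. An element of $\mathcal E_N$ of level $j\ge j_0$ then has $\|b\|\ge\tau_j/2$. Hence it satisfies $r\le\omega_0(\|b\|)$, where

$$\omega_0(t):=\sup\{2^{-j}\mid j\ge j_0,\ \tau_j\le2t\}\qquad(\sup\emptyset:=0).$$

This function is nondecreasing, and

$$\int_0^1\omega_0(t)^{2q}\,t^{-q-1}dt\le\sum_{j\ge j_0}4^{-jq}\int_{\tau_j/2}^\infty t^{-q-1}dt=\frac{2^q}{q}\sum_{j\ge j_0}\big(4^{-j}/\tau_j\big)^q<\infty .$$

So $\omega_0\in\mathcal M_k$. Solutions outside $\mathcal E_N$ are covered by the definition of that set. Thus (4.1) holds for $r\le2^{-j_0}$, with $\mu=N$ and $\omega(t)=Nt+\omega_0(t)$. ∎

Our main result has the hypotheses of [13, Th. 3.3].

**THEOREM 4.2:** *Let $K$ be any closed convex set, written as in (1.3). Suppose that the constraints are regular at $x_0$ and that the second-order sufficient condition holds at every $u_0\in U_0$. Let $Y$ be any subspace of $\mathbb R^m$, and let $k$ be given by (2.2).*

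*Then there are neighborhoods $M$ of $x_0$ and $P_0$ of $p_0$, a constant $\mu$ and a function $\omega\in\mathcal M_k$ such that, for each $p\in P_0$, the set $SP(p)\cap M$ contains a local minimizer of (1.1), and every $x\in SP(p)\cap M$, with any associated multiplier $u$, satisfies (4.1) with*

$$a=\mathcal L'(x,u,p_0)-\mathcal L'(x,u,p),\qquad b=g(x,p)-g(x,p_0). \tag{4.3}$$

*In particular, for $Y=\mathbb R^m$,*

$$\|x-x_0\|\le\mu\|a\|+\omega(\|b\|),\qquad\omega\in\mathcal M_{\max(\ell-2,0)}. \tag{4.4}$$

PROOF: A solution of (1.2) satisfies (2.1) with the residuals (4.3). Apply Theorem 4.1 with the compact set supplied by (R1), shrinking $M$ and choosing $P_0$ so that (R1) holds on $M\times P_0$. After a further reduction of $P_0$, (R2) gives a local minimizer in $M$, which is stationary by (R1). ∎

For $\ell\le2$, (4.4) is a Lipschitz estimate. When $K$ is polyhedral, $N_K(y)\subset N_K(y_0)$ for $y$ near $y_0$. Hoffman's bound [9] then gives

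$$\operatorname{dist}(u,U_0)=O(\|\mathcal L'(x_0,u)\|)=O(\|a\|+\|x-x_0\|),$$

so we recover all of [13, Th. 4.2].

The multiplier estimate has no counterpart for general $K$, even when $\ell=2$. Let $K$ be the epigraph of a convex $C^1$ function $\psi$ on $\mathbb R$ with $\psi(0)=\psi'(0)=0$, and minimize $x$ subject to $(p,x)\in K$. The hypotheses of Theorem 4.2 hold at $p_0=0$, while the multiplier $(\psi'(p),-1)$ can converge arbitrarily slowly.

We next express the estimate in terms of the parameter. When $P$ lies in a normed space, and $M$ is a sufficiently small neighborhood of $x_0$, put

$$\Delta(t):=\sup\{\|x-x_0\|\mid x\in SP(p)\cap M,\ \|p-p_0\|\le t\}.$$

**COROLLARY 4.3:** *In Theorem 4.2, let $P$ lie in a normed space. Suppose that $f'$, $g$ and $g'$ are Lipschitzian in $p$, uniformly for $(x,p)$ near $(x_0,p_0)$, and that*

$$\operatorname{dist}\big(g(x_0,p)-g(x_0,p_0),\,Y\big)=O(\|p-p_0\|^2). \tag{4.5}$$

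*Then $\Delta$ is bounded near zero by a member of $\mathcal M_k$. This always applies with $k=\max(\ell-2,0)$. If $P$ is open in $\mathbb R^d$ and $f,g$ are $C^2$ in $(x,p)$, it applies with $k=\min\{d,\max(\ell-2,0)\}$.*

PROOF: Put $t:=\|p-p_0\|$ and $r:=\|x-x_0\|$. Since the multipliers are bounded, the residuals (4.3) satisfy $\|a\|+\|b\|\le c_1t$. The mean-value theorem gives $b=g(x_0,p)-g(x_0,p_0)+O(tr)$. Therefore

$$\mu\operatorname{dist}(b,Y)^{1/2}\le c_2(t^2+tr)^{1/2}\le\tfrac12r+c_3t .$$

Now (4.1) yields $r\le2(\mu c_1+c_3)t+2\omega(c_1t)$, and the right side belongs to $\mathcal M_k$. Condition (4.5) is trivial for $Y=\mathbb R^m$. For $C^2$ data it holds when $Y$ is the range of $\partial g/\partial p$ at $(x_0,p_0)$, which has dimension at most $d$. ∎

These results also cover the usual second-order condition with a curvature term when $K$ is $C^2$-cone reducible at $y_0$. Near $y_0$ such a set is $\Xi^{-1}(\hat K)$, where $\hat K$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(y_0)=0$ and $\Xi'(y_0)$ is onto. Replacing $(g,K)$ by $(\Xi\circ g,\hat K)$ preserves regularity and the nearby stationary points. It turns the condition with curvature term into Definition 2.1; see [3, §3.4.4] and [5, §2]. One may then compute $\ell$ from $\hat K$.

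## 5. Sharpness of the estimates.

We shall show that $\mathcal M_k$ cannot be replaced by a smaller class of bounds. In the next two results $k\ge1$ is an arbitrary integer and $q:=(k+1)/2$. The first is a converse to the packing argument of Lemma 3.1.

**LEMMA 5.1:** *Let $\delta_i>0$ for $i\ge1$, with $\sum_i\delta_i^q<\infty$. There are unit vectors $v_i\in\mathbb R^k$ and numbers $\lambda_i\ge0$ tending to zero such that, with $w_i:=(\lambda_i+\delta_i)v_i$,*

$$\langle w_j,v_i\rangle\le\lambda_i\quad(j>i),\qquad \lambda_i\le\lambda_{i+1}+\delta_{i+1}. \tag{5.1}$$

PROOF: Fix $N$ and proceed through $i=N,N-1,\dots,1$. On the unit sphere define

$$\sigma_i(v):=\max\{0,\ \langle w_{i+1},v\rangle,\dots,\langle w_N,v\rangle\},$$

so that $\sigma_N=0$. Let $v_i$ minimize $\sigma_i$, and put $\lambda_i:=\sigma_i(v_i)$. The first part of (5.1) is immediate. The second follows from $\lambda_i\le\sigma_i(v_{i+1})=\lambda_{i+1}+\delta_{i+1}$.

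To bound $\lambda_i$, fix $\varepsilon>0$ and let $J_j$ be the mean of $\max\{\sigma_j,\varepsilon\}$ over the sphere. Since $\sigma_j\ge\lambda_j$ everywhere,

$$0\le\max\{\sigma_{j-1},\varepsilon\}-\max\{\sigma_j,\varepsilon\}\le\delta_j .$$

This difference can be positive at $v$ only if $(\lambda_j+\delta_j)\langle v_j,v\rangle>\max\{\lambda_j,\varepsilon\}$, which implies $\langle v_j,v\rangle>1-\delta_j/\varepsilon$. The set of such $v$ has normalized measure at most $c_k(\delta_j/\varepsilon)^{(k-1)/2}$, where $c_k$ depends only on $k$. Hence $J_{j-1}-J_j\le c_k\varepsilon^{1-q}\delta_j^q$. As $J_N=\varepsilon$,

$$\lambda_i\le J_i\le\varepsilon+c_k\varepsilon^{1-q}\sum_{j=i+1}^\infty\delta_j^q .$$

Choosing $\varepsilon=(\sum_{j>i}\delta_j^q)^{1/q}$ gives

$$\lambda_i\le(1+c_k)\Big(\sum_{j>i}\delta_j^q\Big)^{1/q}.$$

This bound is independent of $N$ and tends to zero with increasing $i$. A diagonal limit as $N\to\infty$ preserves both it and (5.1). ∎

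**THEOREM 5.2:** *Let $k\ge1$ and $\omega\in\mathcal M_k$. There is a closed convex cone $K\subset\mathbb R\times\mathbb R^k\times\mathbb R$ for which the problem*

$$\text{minimize } \tfrac12\big(\xi^2+(\zeta+1)^2\big)\quad\text{subject to } (\xi,p,\zeta)\in K, \tag{5.2}$$

*with variable $x=(\xi,\zeta)\in\mathbb R^2$ and parameter $p\in\mathbb R^k$, has the following properties. For $p_0=0$ the solution is $x_0=0$, the constraints are regular, the multiplier is unique, and the second-order sufficient condition holds. Moreover, $\Delta(t)\ge\omega(t)$ for all small $t>0$.*

PROOF: Put $t_i:=32^{-i}$ and $\alpha_i:=\omega(64t_i)^2/t_i$. On the interval $[64t_i,64t_{i-1}]$ we have $\omega(t)^2/t\ge\alpha_i/2048$. Hence (1.4) implies $\sum_i\alpha_i^q<\infty$. Define

$$\delta_i:=2^{-i}+\sum_{j\ge1}2^{-|i-j|}\alpha_j,\qquad \xi_i:=(\delta_it_i)^{1/2}.$$

Since $q\ge1$, Minkowski's inequality gives $\sum_i\delta_i^q<\infty$. Also

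$$\tfrac12\le\delta_{i+1}/\delta_i\le2,\qquad \xi_{i+1}\le\tfrac14\xi_i,\qquad \xi_i\ge\omega(64t_i). \tag{5.3}$$

Take $v_i,\lambda_i,w_i$ from Lemma 5.1, and set

$$\psi(\xi,p):=\sup_j\{\langle w_j,p\rangle-\xi_j\xi\},\qquad K:=\{(\xi,p,\zeta)\mid\zeta\ge\psi(\xi,p)\}.$$

As $(\xi_j,w_j)\to0$, the function $\psi$ is finite, sublinear and nonnegative. Thus $K$ is a closed convex cone, and the origin solves (5.2) for $p=0$. The constraints are regular because $(0,0,1)\in\operatorname{int}K$. The second-order sufficient condition holds because $\mathcal L''$ is the identity.

The multipliers at the origin are the vectors $(0,w,-1)$ with $(0,w)\in\partial\psi(0)$. This subdifferential is the convex hull of the compact set $\{0\}\cup\{(-\xi_j,w_j)\mid j\ge1\}$. Since every $\xi_j$ is positive, $w=0$ and the multiplier is unique.

We claim that for all $i$ and $j$,

$$\langle w_j,t_iv_i\rangle-\xi_j\xi_i\le\lambda_it_i,\quad\text{with equality for }j=i. \tag{5.4}$$

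The equality follows from $\xi_i^2=\delta_it_i$, and the case $j>i$ follows from (5.1). If $j=i-s$ with $s\ge1$, then (5.1) and (5.3) give

$$\langle w_j,t_iv_i\rangle\le(\lambda_i+\delta_j+\dots+\delta_i)t_i\le\lambda_it_i+(2^{s+1}-1)\xi_i^2,$$

whereas $\xi_j\xi_i\ge4^s\xi_i^2\ge(2^{s+1}-1)\xi_i^2$. This proves (5.4).

By (5.4), the point $(\xi_i,t_iv_i,\lambda_it_i)$ belongs to $K$, and $(-\xi_i,w_i,-1)$ is normal to $K$ at each of its positive multiples. For large $i$ put $\kappa_i:=(1-\lambda_it_i)^{-1}\in[1,2]$, and let

$$p_i:=\kappa_it_iv_i,\qquad x_i:=\kappa_i(\xi_i,\lambda_it_i),\qquad u_i:=\kappa_i(-\xi_i,w_i,-1).$$

The gradient of the objective at $x_i$ is $\kappa_i(\xi_i,1)$, so $(x_i,u_i,p_i)$ satisfies (1.2). Also $x_i\to0$, $\|x_i\|\ge\xi_i$ and $\|p_i\|\le2t_i$. Every small $t>0$ lies in an interval $[2t_i,64t_i]$ with $i$ large, and then

$$\Delta(t)\ge\xi_i\ge\omega(64t_i)\ge\omega(t).\qquad ∎$$

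Problem (5.2) has $d=k$ and $\ell=k+2$, so it attains both entries in the minimum defining $k$. Either $d$ or $\ell$ can be increased by adding unused parameters or unconstrained coordinates. For $k=0$, minimizing $(x-cp)^2$ gives any prescribed Lipschitz constant.

Together with Corollary 4.3, this gives a complete description. Fix $d\ge1$ and $\ell\ge0$, and consider all $C^2$ problems with $d$ parameters that satisfy (1.3) and the hypotheses of Theorem 4.2. *A nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ is majorized near zero by the function $\Delta$ of one of these problems if and only if $\omega\in\mathcal M_k$, where $k=\min\{d,\max(\ell-2,0)\}$.*

We close by showing that, for locally conical sets, the second-order hypothesis cannot be weakened, and that a bound of order $o(\sqrt t)$ in $b$ automatically improves to (4.4). These sets include polyhedra, the cones of Theorem 5.2, and the reduced cones at the end of Section 4. The necessity of second-order sufficiency for robust isolated calmness of the primal-dual solution was proved in [5].

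**THEOREM 5.3:** *Let $x_0$ be a local minimizer at which the constraints are regular, and suppose that $K$ coincides with $y_0+T_K(y_0)$ near $y_0$. The following are equivalent.*

*(i) The second-order sufficient condition holds at every $u_0\in U_0$.*

*(ii) For some $\mu$ and some $\omega\in\mathcal M_{\max(\ell-2,0)}$, all solutions of (2.1) with $(x,a,b)$ near $(x_0,0,0)$ satisfy $\|x-x_0\|\le\mu\|a\|+\omega(\|b\|)$.*

*(iii) The same bound holds for some $\mu$ and some nondecreasing $\omega\ge0$ with $\omega(t)=o(\sqrt t)$.*

PROOF: Take $x_0=0$. The relations (2.1) are the stationarity conditions of

$$\text{minimize } f(x)-\langle a,x\rangle\quad\text{subject to } g(x)+b\in K. \tag{5.5}$$

So (i) implies (ii) by Theorem 4.2, and (ii) clearly implies (iii).

Assume (iii). Taking $a=0$ and $b=0$ shows that $0$ is an isolated stationary point. By (R1), it is the only minimizer of the unperturbed problem on some closed ball $M$ about $0$. Let $u_0\in U_0$, put $H:=\mathcal L''(0,u_0)$, and let $h$ be a critical unit vector. Fix $\varepsilon>0$, and for small $s>0$ put

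$$a:=\varepsilon sh,\qquad b:=y_0+sAh-g(sh)=O(s^2).$$

By the assumption on $K$, the point $sh$ is feasible for (5.5). Let $x_s$ minimize (5.5) on $M$. Comparison with $sh$ shows that every cluster point of $x_s$, as $s\downarrow0$, minimizes the unperturbed problem on $M$. Hence $x_s\to0$, and $x_s$ is stationary for small $s$ by (R1). From (iii),

$$\|x_s\|\le\mu\varepsilon s+o(s).$$

Since $\langle u_0,Ah\rangle=0$, we have

$$\langle u_0,g(x_s)+b-y_0\rangle\le0=\langle u_0,g(sh)+b-y_0\rangle .$$

Adding this to the inequality expressing the optimality of $x_s$ gives

$$\mathcal L(x_s,u_0)-\langle a,x_s\rangle\le\mathcal L(sh,u_0)-\varepsilon s^2 .$$

Expand both sides about $0$, divide by $s^2$, and let $s\downarrow0$. The result is

$$\tfrac12\langle h,Hh\rangle\ge\varepsilon-\big(\mu+\tfrac12\|H\|\mu^2\big)\varepsilon^2 .$$

For small $\varepsilon$ the right side is positive and independent of $h$, which proves (i). ∎
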